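# An infeasible full-Newton step method with dimension exponent 12/25 for randomly perturbed $P_*$-matrix linear complementarity problems with bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a $P_*(\kappa)$-matrix linear complementarity problem of order $n$ that has a solution in a given box. A kernel-based infeasible method with full-Newton steps, preceded by a projection phase, is analyzed. If the solution satisfies two averaged nondegeneracy conditions with a known constant $\Lambda$, the method finds an $\epsilon$-solution by solving $\tilde O((1+\kappa)^{7/4}\Lambda^{11/25}n^{12/25})$ linear systems. For every $P_*(\kappa)$-matrix, consider a random perturbation of the right-hand side, of size $\sigma$ relative to the box. With probability at least $0.99$, either the box contains no solution, or these conditions hold with $\Lambda=\tilde O(1/\sigma)$ and the method ends with the exact solution. For fixed $\kappa$ and $\sigma$ the count is polynomially smaller than $\sqrt n$. For monotone problems the exponent $12/25$ becomes $6/13$. Without the two conditions the bound is $\tilde O((1+\kappa)^{3/2}\sqrt n)$.

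**Keywords:** Linear complementarity problem, Full-Newton step, Infeasible interior-point method, Kernel function, Smoothed analysis

**AMS Subject classification:** 90C51, 90C33

## 1. Introduction

The interior-point methods (IPMs) that grew out of Karmarkar's work [5] on linear optimization (LO) were carried over to the $P_*(\kappa)$-matrix linear complementarity problem (LCP) by Kojima et al. [7]. Their bound is $O((1+\kappa)\sqrt n\,L)$ iterations, where $L$ is logarithmic in the data and the accuracy. They obtain a starting point from an artificial problem. Recently, Ma, Végh and Vladu [12] lowered the factor in front of $L$ to $\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}$.

Infeasible IPMs (IIPMs) need no artificial problem. Potra and Sheng [15] gave one with $O((1+\kappa)^2nL)$ iterations. Roos [16] introduced an IIPM for LO that takes only full-Newton steps. Kheirfam and Haghighi [6] extended it to the $P_*(\kappa)$-LCP by means of a trigonometric kernel function. They proved the bound $99n(1+2\kappa)^3L$ when a solution lies in a known box. Lee and Yun [8] obtain $O((1+\kappa)^2nL)$ for a large class of full-Newton directions.

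All these bounds grow at least like $\sqrt n$. The probabilistic analyses for general matrices that I know of do not change this, even for LO. Anstreicher et al. [1] obtained $O(n\log n)$ expected iterations in a random model. In the smoothed model of Spielman and Teng [17], where all data receive noise of size $\sigma$, Dunagan, Spielman and Teng [4] obtained $O(\sqrt n\log(n/\sigma))$. The estimate $O(n^{1/4}L)$ of Mizuno, Todd and Ye [14] is heuristic.

This paper gives a full-Newton step IIPM whose bound falls below $\sqrt n$ on typical right-hand sides. Under the hypothesis of the main theorem of [6], Theorem 1 gives $O((1+\kappa)^{3/2}\sqrt n\,L)$ iterations. If the solution is also $\Lambda$-regular (Definition 1) and $\Lambda$ is known, it gives
$$O\big((1+\kappa)^{7/4}\Lambda^{11/25}n^{12/25}(L+\log^22n)\big).$$
Theorem 2 shows that perturbing the right-hand side alone makes a solution in the box regular with high probability, for every $P_*(\kappa)$-matrix. To my knowledge this is the first smoothed bound below $\sqrt n$ for general matrices, even in the case of LO. It improves on [7, 12] when $1+\kappa$ and $\Lambda$ are at most small powers of $n$. It does not improve their worst-case bounds.

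Several ideas are borrowed. Kernel functions are used in the spirit of [2, 6], and the path is regularized as in Zhao and Li [20]. Giving larger barrier weights to influential constraints goes back to Vaidya [18] and Lee and Sidford [9]. Mądry [13] used weights to go below $\sqrt n$ for unit-capacity flows. The first phase uses nonconvex alternating projections [10] and, in the monotone case, the Peaceman–Rachford iteration [11]. The first estimate in Lemma 11 is an isolation argument of the kind in [3], and the final rounding follows [19].

Sect. 2 contains the definitions and two basic inequalities. The algorithm is described in Sect. 3 and analyzed in Sect. 4. Random perturbations are treated in Sect. 5, and Sect. 6 closes the paper.

## 2. Preliminaries

Products, quotients and functions of vectors are taken componentwise, and $e$ is the all-one vector. The problem is to find $x,s\in\mathbb R^n$ with
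$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$
Here $M$ is a $P_*(\kappa)$-matrix, that is, $d^TMd\ge-4\kappa\sum_i\max\{d_i(Md)_i,0\}$ for all $d$. We write $K:=1+4\kappa$.

As in [6], $\kappa$ and numbers $\rho_p,\rho_d>0$ are given. A solution $z^*=(x^*,s^*)$ is called *bounded* if $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. A pair $(x,s)\ge0$ is an *$\epsilon$-solution* if $\max\{\|s-Mx-q\|,x^Ts\}\le\epsilon$. Put
$$R:=\rho_p\rho_d+\rho_d+\rho_p\|M\|,\qquad L:=\ln(2nK)+\ln(1+R/\epsilon).$$
From now on we divide $x$ by $\rho_p$ and $s$ by $\rho_d$. This preserves $\kappa$, and bounded solutions then lie in $[0,1]^{2n}$. In Sects. 3 and 4, $z^*$ is a fixed bounded solution. Let
$$\mathcal L:=\{(x,s):s=Mx+q\},\qquad \mathcal L_0:=\{(d_x,d_s):d_s=Md_x\}.$$

**Lemma 1.** *If $(d_x,d_s)\in\mathcal L_0$ and $d_xd_s\le f-g$ with $f,g\ge0$, then $e^Tg\le Ke^Tf$.*

*Proof.* The positive part of $d_xd_s$ is at most $f$. Hence $e^Tg\le e^Tf-d_x^Td_s\le(1+4\kappa)e^Tf$. □

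**Lemma 2.** (cf. [7]) *For $c>0$ and $r$ in $\mathbb R^n$, exactly one $(d_x,d_s)\in\mathcal L_0$ satisfies $cd_x+d_s=r$, and*
$$e^T(cd_x^2+d_s^2/c)\le Ke^T(r^2/c).$$

*Proof.* Let $g=cd_x-d_s$. Then $4d_xd_s=(r^2-g^2)/c$, so $e^T(g^2/c)\le Ke^T(r^2/c)$ by Lemma 1. The inequality follows from $cd_x^2+d_s^2/c=(r^2+g^2)/(2c)$. It implies uniqueness, and existence follows because $\dim\mathcal L_0=n$. □

An *orientation* is a choice, for each $i$, of whether to exchange the names of $x_i$ and $s_i$. Both lemmas hold in every orientation. A *basis* is an orientation in which
$$\mathcal L=\{(p+Ts,s):s\in\mathbb R^n\}$$
for some $p$ and $T$. Its *basic point* is $(p,0)$. The tableau $T$ is a $P_*(\kappa)$-matrix, so its principal minors are nonnegative [7].

**Definition 1.** Let $\Lambda\ge1$. A bounded solution is *$\Lambda$-regular* if it is the basic point of a basis for which, with $p=x^*+s^*$,
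$$\sum_{i=1}^n\frac1{p_i+1/n}\le\Lambda n,\qquad \ln\det(I+\alpha T)\le\Lambda\alpha n\quad\text{for all }\alpha\ge\frac1n. \tag{2}$$

Both conditions concern averages. Even with constant $\Lambda$, some $p_i$ may vanish and $\|T\|$ may be of order $n$. The first condition implies
$$\#\{i:p_i\le4y\}\le5y\Lambda n\qquad(y\ge1/n). \tag{3}$$

We work in exact real arithmetic. An *inner iteration* consists of one linear system of order $n$, a bounded number of matrix-vector products, and $O(n)$ scalar operations. The scalar operations include solving equations of degree at most four. In addition, the algorithm inverts at most one matrix of order $n$.

## 3. Full-Newton Step IIPM

The first phase chooses an orientation in which $s^*$ is small on average. The second phase follows an infeasible path by full-Newton steps.

### 3.1. The Orientation Phase

Given $\Lambda\ge1$ and $\alpha>0$, let $\eta:=\alpha/\sqrt K$ and $\omega:=\Lambda\eta^3$. We assume
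$$K\alpha\le1,\qquad\eta\ge1/n,\qquad\omega\le1. \tag{4}$$
Let $\Gamma$ be the boundary of the planar convex set $\{(\bar x,\bar s)>0:\bar x\bar s\ge\omega,\ \bar x+\bar s\ge\eta\}$. It is a hyperbola whose middle part may be replaced by a chord. For $a,b\in\mathbb R^n$ with
$$\frac{\omega}{4K}\le a_i,b_i\le\frac12,\qquad a_ib_i\ge\frac{\omega}{16K^2}, \tag{5}$$
define
$$\Gamma_i:=\{(\bar x-b_i\bar s,\ \bar s-a_i\bar x):(\bar x,\bar s)\in\Gamma\}.$$
Each $\Gamma_i$ is the graph of a function on $\mathbb R$ whose one-sided slopes lie in $[-1/b_i,-a_i]$.

A *round* computes $z\in\mathcal L$ and $y\in\prod_i\Gamma_i$ with
$$\|z-y\|_\infty\le\varepsilon_0:=\omega/(10K), \tag{6}$$
by the method of Lemma 3. Writing $y=(\bar x-b\bar s,\bar s-a\bar x)$, it then sets
$$a:=\frac{\min(\bar s,e)+\omega e}{4K},\qquad b:=\frac{\min(\bar x,e)+\omega e}{4K}. \tag{7}$$
Since $\bar x\bar s\ge\omega e$, this preserves (5).

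The phase starts from $a=b=e/2$ and performs $1+\lceil\log_4(1/\omega)\rceil$ rounds. It then exchanges the names of $x_i$ and $s_i$ whenever $\bar s_i>\bar x_i$.

### 3.2. The Kernel Functions and the Newton Step

Fix an orientation, $\alpha\in(0,1]$ and $t\in[1/n,1]$. By Lemma 2 there is a unique matrix $Q$ such that
$$d_x=Q(d_x+d_s/\alpha)\quad\text{for all }(d_x,d_s)\in\mathcal L_0, \tag{8}$$
and $\|Q\|^2\le K$. Let $H$ be an index set containing every $i$ for which row $i$ of $Q$ has squared norm greater than $t^3$. For $v>0$ we use the kernel functions
$$\psi_i(v):=\frac{v^2}2-\frac{\ln v}t\quad(i\in H),\qquad \psi_i(v):=\frac{v^2}2+\frac1t\ln\Big(1+\frac tv\Big)\quad(i\notin H).$$
Thus $\psi_i'(v)=v-\beta_i(v)$ with $\beta_i(v)=w_i(v)/v$. The weight $w_i(v)$ equals $1/t$ for $i\in H$ and $1/(t+v)$ otherwise. We have
$$v+\beta_i\le v\psi_i''\le v+2\beta_i,\qquad|\psi_i'''|\le3\psi_i''/v. \tag{9}$$
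For $i\notin H$, the last inequality follows by differentiating $\beta_i(v)=t^{-1}\int_0^t(v+y)^{-2}dy$ twice.

The path to be followed is given by
$$(x,s)\in\mathcal L,\qquad v=x+\mu s/\alpha^2>0,\qquad s=-\mu\psi'(v).$$
The *full-Newton step* from $v>0$ with target $\mu^+$ is the solution of
$$(x^+,s^+)\in\mathcal L,\quad v^+=x^++\frac{\mu^+s^+}{\alpha^2},\quad s^+=-\mu^+\big(\psi'(v)+\psi''(v)(v^+-v)\big). \tag{10}$$
After eliminating $v^+$, Lemma 2 shows that this system has a unique solution.

With $r:=s/\mu+\psi'(v)$, the proximity measure is
$$\delta(x,s;\mu):=\max\Big\{\Big(t\sum_i\frac{r_i^2}{\psi_i''(v_i)}\Big)^{1/2},\ \frac1{\sqrt K}\max_i\frac{|r_i|}{v_i\psi_i''(v_i)}\Big\}.$$
The algorithm uses a number $\Theta$ such that
$$\Theta\ge\sum_i\big(1+w_i(x_i^*)+(s_i^*/\alpha)^2\big), \tag{11}$$
and the parameters
$$\tau:=\frac1{200K},\qquad\theta:=\frac{\tau}{4\sqrt{Kt\Theta}},\qquad\mu^0:=\frac{4\sqrt n}\tau. \tag{12}$$
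Note that $\theta\le\tau/4$. We call $(x,s;\mu)$ *admissible* if $(x,s)\in\mathcal L$, $v=x+\mu s/\alpha^2>0$ and $\delta(x,s;\mu)\le\tau$.

### 3.3. Algorithm

**Algorithm 1.** The inputs are $\Lambda,\alpha,t,\Theta$ and a final value $\mu_{\rm end}>0$.

1. Run the orientation phase, compute $Q$, and take $H$ as small as permitted.
2. Let $v^0>0$ solve $\psi'(v^0)=0$. Set $\mu:=\mu^0$ and take the step (10) from $v^0$ with target $\mu$.
3. While $\mu>\mu_{\rm end}$, set $\mu:=\mu/(1+\theta)$ and take the step (10) with target $\mu$.
4. Return $(\hat x,\hat s):=(v,s+2\mu v)$, in the original orientation and units.

The *plain version* omits step 1 and uses $H=\{1,\dots,n\}$, $\alpha=t=1$ and $\Theta=3n$. These values satisfy (11) for every bounded solution.

## 4. Analysis of the Algorithm

### 4.1. The Effect of the Orientation Phase

**Lemma 3.** *A round can be performed in $O(K^3\omega^{-1}\log(2nK/\omega))$ inner iterations. If $\kappa=0$, then $O(\omega^{-1/2}\log(2n/\omega))$ suffice.*

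*Proof.* Start at the point $z$ of $\mathcal L$ nearest to the origin, so that $\|z\|\le\sqrt n$. Each $\Gamma_i$ meets $[-1,1]^2$, as one sees by taking $\bar x=\bar s$.

Use the norm $\|(x,s)\|_*^2=e^T(ax^2+bs^2)$ and its inner product. Let $y$ be a point of $\prod_i\Gamma_i$ nearest to $z$. Replace $z$ by the projection of $y$ onto $\mathcal L$, and repeat.

By minimality, the $i$th pair of $z-y$ has a nonpositive inner product with both tangent rays of $\Gamma_i$. It is therefore orthogonal to $(1,-c_i)$ for some $c_i\in[a_i,1/b_i]$. Hence $z-y=(\lambda c/a,\lambda/b)$ for some $\lambda\in\mathbb R^n$, and
$$\|z-y\|_*^2=e^T(\lambda^2\chi),\qquad\chi:=c^2/a+e/b\le2c/(ab).$$
Let $d=(d_x,d_s)\in\mathcal L_0$ solve $cd_x+d_s=\lambda\chi$. Then $\langle z-y,d\rangle_*=\|z-y\|_*^2$. Lemma 2 and (5) give
$$\|d\|_*^2\le e^T(cd_x^2+d_s^2/c)\le Ke^T(\lambda^2\chi^2/c)\le32K^3\omega^{-1}\|z-y\|_*^2.$$
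Minimizing along $d$ shows that each iteration multiplies $\|z-y\|_*^2$ by at most $1-\omega/(32K^3)$. This quantity is initially $O(n)$, and (6) holds once it is at most $\omega\varepsilon_0^2/(4K)$. This proves the first bound.

Now let $\kappa=0$. Put $h=(a/b)^{1/4}$ and $f^\pm(x,s)=hx\pm s/h$. On $\mathcal L$, the vector $f^+$ determines the point, and monotonicity makes $f^-$ a nonexpansive function of $f^+$. On $\Gamma_i$, the slope bounds make $f_i^+$ a function of $f_i^-$ with Lipschitz constant
$$\frac{1-\sqrt{a_ib_i}}{1+\sqrt{a_ib_i}}\le1-\frac{\sqrt\omega}4.$$
From $z$ pass to the point $y\in\prod_i\Gamma_i$ with the same $f^-$, and from $y$ to the point of $\mathcal L$ with the same $f^+$. This iteration is a contraction in $f^+$. So $\|f^+(z-y)\|$ is multiplied by at most $1-\sqrt\omega/4$ each time, while $f^-(z-y)=0$. Its initial value and the entries of $h^{\pm1}$ are polynomially bounded in $n/\omega$. The second bound follows. □

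**Lemma 4.** *Let $z^*$ be $\Lambda$-regular and let (4) hold. In the computed orientation,*
$$\|s^*\|_1\le30\alpha^2\Lambda n,\qquad k:=\#\{i:x_i^*=0\}\le13\alpha\Lambda n.$$

*Proof.* Consider the point $z=(x,s)$ at the end of a round. Fix an index, omitted from the notation, and suppose that $s^*=0$ and $x^*=p$. By (6),
$$(x-p)s\le(1+ab)\bar x\bar s-p\bar s-a\bar x^2-b\bar s^2+ap\bar x+2\varepsilon_0(\bar x+\bar s+1).$$
We use
$$ap\bar x\le\tfrac12a\bar x^2+\tfrac12ap^2,\qquad2\varepsilon_0\bar x\le\tfrac12a\bar x^2+\frac{2\varepsilon_0^2}a,\qquad2\varepsilon_0\bar s\le b\bar s^2+\frac{\varepsilon_0^2}b.$$
By (5), $2\varepsilon_0^2/a+\varepsilon_0^2/b+2\varepsilon_0\le\omega/2$. On the hyperbola we have $\bar x\bar s=\omega$. On the chord we have $\bar x\le\eta$ and $\bar x\bar s\le\eta^2/4$. In both cases
$$2\bar x\bar s-\tfrac12p\bar s\le2\omega+\tfrac12\eta^2\mathbf 1_{p\le4\eta}.$$
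Together with the symmetric case $x^*=0$, this gives
$$2(x-x^*)(s-s^*)\le5\omega+\eta^2\mathbf 1_{p\le4\eta}+a(x^*)^2+b(s^*)^2-(\bar sx^*+\bar xs^*).$$

Let $F=e^T(a(x^*)^2+b(s^*)^2)$ and $G=\bar s^Tx^*+\bar x^Ts^*$. Lemma 1 and (3) yield
$$G\le K(10n\omega+F).$$
Since $z^*\in[0,1]^{2n}$, the value of $F$ after the update (7) is at most
$$(G+n\omega)/(4K)\le F/4+11n\omega/4.$$
Initially $F\le n/2$. Hence the last round starts with $F\le5n\omega$ and produces $G\le15Kn\omega$.

After the exchange of names, $\bar x\ge\eta e/2$. So $\|s^*\|_1\le30Kn\omega/\eta=30\alpha^2\Lambda n$. If $x_i^*=0$, then $p_i\le4\alpha$ or $s_i^*>4\alpha$. By (3), $k\le(5+30/4)\alpha\Lambda n$. □

### 4.2. The Effect of the Newton Step

In this subsection we assume (11), but not regularity. The functions $w,\beta,\psi',\psi''$ are evaluated at $v$ unless another argument is shown.

At an admissible point, (9) gives $|r|\le(v+2\beta)/200$. Hence
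$$s/\mu=c_1\beta-c_2v\quad\text{for some }c_1,c_2\in[0.99,1.01]^n. \tag{13}$$
In particular,
$$|s/\mu|\le1.01\,v\psi'',\qquad(s/\mu)^2/\psi''\le1.01^2(w+v^2). \tag{14}$$

**Lemma 5.** *At an admissible point,*
$$S:=e^T\big(w+v^2+s^2/\alpha^2+x^*\beta+vs^*/\mu\big)\le13K\Theta.$$
*Consequently $1.01\,\theta\sqrt{tS}\le\tau$.*

*Proof.* By $x=v-\mu s/\alpha^2$, $x^*s^*=0$ and (13), in each coordinate
$$\frac{(x-x^*)(s-s^*)}\mu=c_1(w-x^*\beta)-c_2v(v-x^*)-\frac{s(s-s^*)}{\alpha^2}-\frac{vs^*}\mu.$$
If $v\le x^*/3$, then $x^*\beta\ge3w$. Otherwise $w\le3w(x^*)$. In both cases
$$c_1(w-x^*\beta)\le4.1\,w(x^*)-\tfrac13(w+x^*\beta).$$
Moreover, $-c_2v(v-x^*)\le1-v^2/3$ and $-s(s-s^*)\le(s^*)^2-s^2/3$. Lemma 1 gives $S/3\le4.1K\Theta$. The last assertion follows from (12). □

**Lemma 6.** *Suppose that $\Delta v:=v^+-v$ in (10) satisfies*
$$|\Delta v|\le6\sqrt K\tau\,v,\qquad t\,e^T(\psi''\Delta v^2)\le4K\tau^2. \tag{15}$$
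*Then $(x^+,s^+;\mu^+)$ is admissible.*

*Proof.* We have $|\Delta v|\le0.03v$, so $v^+>0$. By (9), $\psi''$ changes between $v$ and $v^+$ by a factor in $[0.9,1.1]$. The new residual is $r^+=\psi'(v^+)-\psi'-\psi''\Delta v$. Taylor's formula and (9) give $|r^+|\le2\psi''\Delta v^2/v$. Therefore
$$\frac{|r_i^+|}{v_i^+\psi_i''(v_i^+)}\le2.3\cdot36K\tau^2\le\sqrt K\tau,\qquad\Big(t\sum_i\frac{(r_i^+)^2}{\psi_i''(v_i^+)}\Big)^{1/2}\le2.2\cdot12K\tau^2\le\tau.\qquad\square$$

**Lemma 7.** *Step 2 of Algorithm 1 produces an admissible point.*

*Proof.* From $(v_i^0)^2=w_i(v_i^0)$ we get $1/2\le v_i^0\le\sqrt n$. Let $(x,s)$ be the new pair. Then $s=-\mu^0\psi''(v^0)\Delta v$, and hence
$$x+cs=v^0,\qquad c_i:=\frac{\mu^0}{\alpha^2}+\frac1{\mu^0\psi_i''(v_i^0)}\in\Big[\frac{\mu^0}{\alpha^2},\frac{2\mu^0}{\alpha^2}\Big].$$
Since $|v^0-x^*-cs^*|\le2c$, Lemma 2 gives $e^T(c(s-s^*)^2)\le4Ke^Tc$. So $\|s-s^*\|^2\le8Kn$, and
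$$\|s\|\le4\sqrt{Kn}=\mu^0\sqrt K\tau.$$
As $\psi''\ge e$ and $v^0\ge e/2$, both inequalities in (15) follow. □

The next lemma contains the gain over the usual analysis. A coordinate with a small barrier weight is controlled by (8), rather than by its own barrier term.

**Lemma 8.** *If $(x,s;\mu)$ is admissible and $\mu^+=\mu/(1+\theta)$, then the step (10) produces an admissible point.*

*Proof.* Let $\Delta x=x^+-x$, $\Delta s=s^+-s$ and $g=r+\theta s/\mu$. System (10) gives
$$\Delta v=\Delta x+\mu^+(\Delta s-\theta s)/\alpha^2,\qquad\Delta s=-\mu^+(\psi''\Delta v+g). \tag{16}$$
It follows that
$$\begin{aligned}\frac{\Delta x\Delta s}{\mu^+}&=-\psi''\Delta v^2-g\Delta v-\frac{\Delta s^2-\theta s\Delta s}{\alpha^2}\\&\le\frac12\Big(\frac{g^2}{\psi''}+\frac{\theta^2s^2}{\alpha^2}\Big)-\frac12\Big(\psi''\Delta v^2+\frac{\Delta s^2}{\alpha^2}\Big).\end{aligned}$$
Put $E^2:=e^T(\psi''\Delta v^2+\Delta s^2/\alpha^2)$. By Lemma 1, the triangle inequality, (14) and Lemma 5,
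$$\sqrt t\,E\le\sqrt K\big(\tau+1.01\,\theta\sqrt{tS}\big)\le2\sqrt K\tau.$$
This proves the second inequality in (15).

If $i\in H$ or $v_i\le t$, then $v_i^2\psi_i''\ge w_i\ge1/(2t)$. Hence $|\Delta v_i|/v_i\le\sqrt{2t}\,E\le3\sqrt K\tau$.

Now let $i\notin H$ and $v_i>t$, and put $m=\mu^+/\alpha$. By (16),
$$\Delta x+\Delta s/\alpha=\Delta v+(1-m)\Delta s/\alpha+m\theta s/\alpha.$$
From (8) and the definition of $H$ we obtain
$$\frac{|\Delta x_i|}{1+m^2}\le t^{3/2}\Big(\sqrt2E+\tfrac12\theta\sqrt S\Big)\le4\sqrt K\tau\,t.$$
Eliminating $\Delta s$ from (16) gives
$$(e+m^2\psi'')\Delta v=\Delta x-m^2\big(r+\theta(2+\theta)s/\mu\big).$$
Using $\psi_i''\ge1$, $v_i>t$, admissibility and (14), we conclude that
$$|\Delta v_i|/v_i\le4\sqrt K\tau+\sqrt K\tau+3\theta\le6\sqrt K\tau.$$
Lemma 6 now applies. □

**Lemma 9.** *Let $(x,s;\mu)$ be admissible.*

*(a) If $\mu\le\alpha\epsilon/(14K\Theta R)$, then step 4 returns an $\epsilon$-solution.*

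*(b) If $x^*+s^*\ge p_0e>0$ and $\sqrt\mu\le p_0/(27K\Theta)$, then $x_i^*>0$ exactly when $v_i>\sqrt\mu$.*

*Proof.* (a) By (13), $(\hat x,\hat s)>0$ and $\hat x^T\hat s\le1.01\mu S$. The difference $(\hat x,\hat s)-(x,s)=(\mu s/\alpha^2,2\mu v)$ has norm at most $2\mu\sqrt S/\alpha$. By Lemma 5 both quantities are at most $\epsilon/R$. The gap and the residual in the original units are therefore at most $\epsilon$.

(b) If $s_i^*>0$, then $v_i\le\mu S/p_0<\sqrt\mu$. If $x_i^*>0$, then $\beta_i\le S/p_0$. Since $\beta_i\ge1/(2v_i)$ when $v_i\le1$, we get $v_i\ge\min\{1,p_0/(2S)\}>\sqrt\mu$. □

### 4.3. Upper Bound for $\Theta$

**Lemma 10.** *Let $z^*$ be $\Lambda$-regular, let (4) hold, and let $t=(K\alpha)^{1/4}$. After step 1, inequality (11) holds with $\Theta=260\Lambda n$.*

*Proof.* In the orientation of the basis in Definition 1, the matrix defined by (8) is $Q^*=\alpha T(I+\alpha T)^{-1}$. Let $\phi(\alpha)=\ln\det(I+\alpha T)\ge0$. The determinant is a polynomial in $\alpha$ with nonnegative coefficients, so $\phi$ is convex in $\ln\alpha$. Thus, by (2),
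$$\operatorname{tr}Q^*=\alpha\phi'(\alpha)\le\phi(3\alpha)\le3\alpha\Lambda n.$$
Take the element of $\mathcal L_0$ for which $d_x+d_s/\alpha$ is the $i$th unit vector. The $j$th entry of $d_xd_s/\alpha$ is $-(Q^*_{ji})^2$ for $j\ne i$, and $Q^*_{ii}-(Q^*_{ii})^2$ for $j=i$. Lemma 1 first excludes $Q^*_{ii}<0$, and then gives $\sum_j(Q^*_{ji})^2\le KQ^*_{ii}$. Hence
$$\|Q^*\|_F^2\le3K\alpha\Lambda n.$$

Let $N$ be the set of indices on which the computed orientation differs from that of the basis. Then $|N|\le k$. Given $g$, let $(d_x,d_s)\in\mathcal L_0$ satisfy $d_x+d_s/\alpha=g$ in the computed orientation. Write the same element as $(d_x',d_s')$ in the orientation of the basis, and put $g'=d_x'+d_s'/\alpha$. Then
$$(Q-Q^*)g=(d_x-d_x')+Q^*(g'-g).$$
Both differences on the right vanish outside $N$. So $Q-Q^*$ has rank at most $2k$, and its norm is at most $2\sqrt K$. By Lemma 4,
$$\|Q\|_F^2\le2(3K\alpha\Lambda n+8Kk)\le214K\alpha\Lambda n.$$
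Therefore $|H|\le\|Q\|_F^2/t^3\le214\,t\Lambda n$.

Since $t\ge\alpha\ge1/n$, the sum in (11) is at most
$$n+\frac{|H|+k}t+\sum_i\frac1{t+p_i}+\frac{\|s^*\|_1}{\alpha^2}\le(1+214+13+1+30)\Lambda n.\qquad\square$$

### 4.4. Fixing the Parameters and Complexity Analysis

Take $\mu_{\rm end}=\alpha\epsilon/(14K\Theta R)$. By Lemmas 7–9, steps 2–4 produce an $\epsilon$-solution after
$$O\big(K^{3/2}\sqrt{t\Theta}\,\log(2+\mu^0/\mu_{\rm end})\big) \tag{17}$$
full-Newton steps. Balancing this against the cost of step 1 gives the main result.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, and let (1) have a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$.*

*(i) The plain version of Algorithm 1 finds an $\epsilon$-solution in $O((1+\kappa)^{3/2}\sqrt n\,L)$ inner iterations.*

*(ii) If this solution is $\Lambda$-regular and $\Lambda$ is given, then Algorithm 1, with the version and parameters chosen below, finds an $\epsilon$-solution in*
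$$O\big((1+\kappa)^{7/4}\Lambda^{11/25}n^{12/25}(L+\log^22n)\big)$$
*inner iterations.*

*(iii) If moreover $\kappa=0$, then $O(\Lambda^{11/26}n^{6/13}(L+\log^22n))$ inner iterations suffice.*

*Proof.* Part (i) is (17) with $t=1$ and $\Theta=3n$.

(ii) If $K^{25/2}\Lambda^{22}>n$, then $\sqrt n\le K^{1/4}\Lambda^{11/25}n^{12/25}$, and we use the plain version. Otherwise let
$$\alpha=K\Lambda^{-12/25}n^{-4/25},\qquad t=(K\alpha)^{1/4},\qquad\Theta=260\Lambda n.$$
Then $\omega=K^{3/2}\Lambda^{-11/25}n^{-12/25}$. The conditions (4) hold because $K\le n^{2/25}$ and $\Lambda\le n$.

By Lemma 3, step 1 takes
$$O(K^3\omega^{-1}\log^22n)=O(K^{3/2}\Lambda^{11/25}n^{12/25}\log^22n)$$
inner iterations. By Lemma 10 the bound (17) applies. In it, $\sqrt{t\Theta}=O(K^{1/4}\Lambda^{11/25}n^{12/25})$ and the logarithm is $O(L)$.

(iii) If $\Lambda^{11}>n$, use the plain version. Otherwise take $\alpha=\Lambda^{-8/13}n^{-4/13}$, $t=\alpha^{1/4}$ and $\Theta=260\Lambda n$. Then (4) holds and
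$$\omega^{-1/2}=\sqrt{t\Lambda n}=\Lambda^{11/26}n^{6/13}.$$
The second bound of Lemma 3, Lemma 10 and (17) complete the proof. □

## 5. Randomly Perturbed Problems

Fix $M$, $\bar q$, $\rho_p$, $\rho_d$ and $\sigma\in(0,1]$. In the original units, let
$$q=\bar q+\rho_d\zeta-\rho_pM\xi. \tag{18}$$
The $2n$ entries of $\xi$ and $\zeta$ are independent, each with a density bounded by $1/\sigma$. In the scaled variables, $\mathcal L$ is a fixed affine space translated by $(\xi,\zeta)$.

**Lemma 11.** *Let $\gamma\in(0,1)$, $\Lambda=8\ln(n+2)/(\sigma\gamma)$ and $p_0=\sigma\gamma/(8n)$. With probability at least $1-\gamma$, every bounded solution of (1) is $\Lambda$-regular and satisfies $x^*+s^*\ge p_0e$ in the scaled variables.*

*Proof.* Almost surely, $q$ lies in no proper subspace spanned by columns of $[-M,I]$. Every solution then has $n$ positive entries and is the basic point of a basis.

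For a basis $J$, orient the noise in the same way as the variables. Then
$$p^J=c^J+\xi-T^J\zeta,$$
where $c^J$ and $T^J$ are not random. Let $A_J$ be the event $p^J\in(0,1]^n$.

*The entries of $p$.* Fix $i$ and one of its two orientations, and condition on all the noise except $\xi_i$. For bases with this orientation at $i$, the entries $p_j^J$ with $j\ne i$ are then fixed.

At most one of these bases has all those entries positive. Otherwise the difference of two basic points would lie in $\mathcal L_0$, with a negative product where the orientations differ and zero products elsewhere. This contradicts Lemma 1.

For the one possible basis, $p_i^J$ is a constant plus $\xi_i$. Hence, for every measurable $f\ge0$,
$$\mathbb E\sum_J\mathbf 1_{A_J}f(p_i^J)\le\frac2\sigma\int_0^1f(y)\,dy.$$
Take $f(y)=1/(y+1/n)$ and apply Markov's inequality. The first condition in (2) fails for some bounded solution with probability at most $\gamma/4$. Taking $f=\mathbf 1_{[0,p_0]}$ shows that the lower bound $p_0$ fails with probability at most $\gamma/4$.

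*The tableau.* Fix an index set $U$ and an orientation on $U$, and condition on all the noise except $\zeta_U$. For each basis $J$ with this orientation on $U$, let $\Omega_J$ be the set of values of $\zeta_U$ for which $A_J$ occurs. The affine map $\zeta_U\mapsto p_U^J$ has linear part $-T^J_{UU}$ and sends $\Omega_J$ into $(0,1]^U$.

The images for distinct bases are disjoint. Indeed, suppose that two bases give the same $p_U$, possibly for different values of $\zeta_U$. Subtract from each basic point its own noise vector, and take the difference. The result lies in $\mathcal L_0$, and its $x$-part vanishes on $U$. Outside $U$ the noise cancels, so its products are negative where the orientations differ and zero elsewhere. This again contradicts Lemma 1.

It follows that $\sum_J\det T^J_{UU}\operatorname{vol}\Omega_J\le1$. Summing over the orientations of $U$, we get
$$\mathbb E\sum_J\mathbf 1_{A_J}\det T^J_{UU}\le(2/\sigma)^{|U|}.$$
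For $U=\emptyset$ this expresses the disjointness of the events $A_J$. Expansion in principal minors gives
$$\mathbb E\sum_J\mathbf 1_{A_J}\det(I+\alpha T^J)\le(1+2\alpha/\sigma)^n\le\exp(2\alpha n/\sigma).$$

Let $\alpha_j=2^j/n$ for $j\ge1$, and note that $\Lambda\ge8/\sigma$. By Markov's inequality, the probability that a bounded solution has $\ln\det(I+\alpha_jT)>\Lambda\alpha_jn/2$ for some $j$ is at most
$$\sum_{j\ge1}\exp(-2^j\Lambda/4)\le4/\Lambda\le\gamma/2.$$
Outside this event the second condition in (2) holds, because the determinant is nondecreasing in $\alpha$. □

**Theorem 2.** *Let $M$ be any $P_*(\kappa)$-matrix, let $q$ be given by (18) with $\sigma$ known, and let $\gamma\in(0,1)$. Put $\ell=\ln(3nK/(\sigma\gamma))$. With probability at least $1-\gamma$, either (1) has no bounded solution, or Algorithm 1 followed by one linear system finds an exact solution in*
$$O\big((1+\kappa)^{7/4}(\sigma\gamma)^{-11/25}\,n^{12/25}\,\ell^{5/2}\big)$$
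*inner iterations. If $\kappa=0$, the bound is $O((\sigma\gamma)^{-11/26}n^{6/13}\ell^{5/2})$.*

*Proof.* Take $\Lambda$ and $p_0$ from Lemma 11. Choose the parameters as in Theorem 1, but with $\mu_{\rm end}=(p_0/(27K\Theta))^2$. The logarithm in (17) is then $O(\ell)$. Lemma 9(b) identifies the basis of the solution, and one linear system gives its basic point. □

**Remark 1.** Suppose that $\rho_p\|M\|\le\rho_d$. Then Theorem 2 covers independent Gaussian noise of standard deviation $\sqrt2\sigma\rho_d$ in the entries of $q$. To see this, take $\xi,\zeta\sim N(0,\sigma^2I)$. The noise in (18) has covariance at most $2\sigma^2\rho_d^2I$, and the remaining independent noise can be included in $\bar q$.

**Remark 2.** In some classes a bounded solution always exists. Consider $\max\{c^Tx:Ax\le b,\ x\ge0\}$, where $A$ is a $0$–$1$ matrix with between $1$ and $D$ ones in each row and column. Let the entries of $b$ and $c$ lie in $[1,2]$.

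Take $\rho_p=3$, $\rho_d=3D$, $\sigma=1/(6D)$, and noise uniform on $[-\sigma/2,\sigma/2]$. The perturbed entries of $b$ and $c$ lie in $[1/2,5/2]$. Feasibility and complementary slackness bound the optimal primal and dual variables by $5/2$, and the slacks by $5D/2$. For fixed $D$, the perturbed problem is therefore solved exactly in $\tilde O(n^{6/13})$ inner iterations with probability at least $0.99$.

## 6. Concluding Remarks

The factor $n(1+2\kappa)^3$ of [6] has been replaced by $O((1+\kappa)^{3/2}\sqrt n)$ whenever a bounded solution exists. For regular solutions, and hence for randomly perturbed right-hand sides, the exponent of $n$ drops to $12/25$, and to $6/13$ for monotone problems.

The results concern the number of linear systems in exact arithmetic, and no numerical experiments were made. The exponents come from balancing two phases and are not claimed to be optimal. Updating the set $H$ along the path may lower them. Whether $\sqrt n$ can be improved by a power of $n$ in the worst case is not settled here.
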